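# Zero-Sum Tiling for LLM Inference: Optimal Throughput and Delay with Minimal Memory

Claude

*Autonomous unpublished manuscript*

A GPU serving a Large Language Model (LLM) processes tokens in tiles of a fixed width $b$, and a partly filled tile costs as much as a full one. Bari, Hegde and de Veciana modeled this effect and gave a throughput guarantee for their RAD scheduler. The guarantee needs tile-aligned prompt lengths and a parameter that grows with the load, and it does not address delay.

We introduce the Zero-Sum Tiling (ZST) scheduler. Like RAD, it stores at most $b$ requests per node. ZST attains the exact capacity for arbitrary bounded prompt lengths and arbitrary attention costs. For every arrival sequence and at every time, its expected number of pending requests is within an additive constant of that of any policy with a given finite memory that does not know output lengths. It also has a deterministic bound on the time between tokens.

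Two converse results complete the picture. Storing fewer than $b$ requests loses throughput unless outputs are very short. On a family of workloads, any stricter bound on the time between tokens also loses throughput, however large the finite memory is.

## 1 Introduction

***LLM inference systems.*** An LLM request has a *prefill-phase*, which reads the prompt in chunks, and a *decode-phase*, which generates one token per iteration. A resource planner assigns requests to GPU nodes. Each node's scheduler groups their iterations into batches. A request that has started keeps a Key-Value (KV) cache in GPU memory until it finishes.

***Objectives.*** A serving system should sustain a high arrival rate with little memory. It should also keep the Time To First Token (TTFT) and the Time Between Tokens (TBT) small.

***Challenges in scheduler design.*** Bari, Hegde and de Veciana [4] derive batch times from the tiling of matrix products. Their main theorem [4, Theorem 2] shows that RAD with random routing stabilizes $r$ nodes at all rates below an explicit value $r/\bar T^R$. It assumes that every prompt length is a multiple of all tile dimensions. An unaligned prompt leaves a remainder that wastes part of a tile, and cutting other prompts to fill that tile can waste attention time. The same authors identify a second difficulty [4, Section 5]: keeping TTFT and TBT low while using the GPU optimally.

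***Our approach.*** We fix the cheapest chunking of each prompt in advance. Each request at a node then offers one next iteration of known size. Among any $b$ integers, some nonempty subset sums to a multiple of $b$. Hence a node holding $b$ requests can always run a batch without waste. We choose this subset so that no request starves. The planner is then free to admit requests in the order that is best for delay.

***Contributions.***

1. *Exact capacity without alignment.* We determine the capacity and attain it with no tuning parameter. For one of the tile shapes listed in [4], it exceeds the upper bound claimed there. See Section 4.
2. *Delay optimality.* ZST has a bounded optimality gap, uniformly over time and arrival sequences. In heavy traffic it is asymptotically optimal and improves on RAD with random routing by a factor of at least $r$. See Section 4.3.
3. *Limits on memory and TBT.* We show that ZST's memory requirement and its TBT bound for aligned prompts cannot be improved in general. See Section 5.

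### 1.1 Related Work

*1.1.1 Queueing based analysis.* The closest work is [4], whose model we extend. Dai et al. [6] prove that work-conserving schedulers are throughput optimal when batch time depends only on the token count. In that setting, where a prompt is cut has no attention cost. Token-level KV constraints are studied in [3, 7, 13], costly preemption in [12], and many-GPU limits in [11]. For delay, the nearest result is by Li, Wang and Si [10]. They prove fluid-scale optimality of a $c\mu$ rule on one GPU with affine batch times, known output lengths and fractional requests. Our bound involves no scaling, and it covers several nodes, tiled batch times, unknown output lengths and indivisible requests. Their model includes a token-level memory limit and a per-batch overhead, which ours does not.

*1.1.2 Scheduling policies.* Sarathi and Sarathi-Serve [1, 2] adjust chunk sizes so that chunks and decodes together fill whole tiles. Song et al. [15] adjust chunk sizes to decode deadlines. ZST keeps chunk sizes fixed and selects which requests to run.

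*1.1.3 Borrowed techniques.* The subset-sum fact above is the classical pigeonhole bound on the Davenport constant of $\mathbb Z_b$. The idea of finding a fully efficient service set among boundedly many jobs, and then comparing with one pooled server, comes from the ServerFilling policies of Grosof et al. [8, 9]. Our admission order is the $c\mu$ rule [5]. Lemma 5 is a finite analogue of the work integral identity of [14].

## 2 Background

We recall the batch time of [4, Eq. (7)] for the fastest tile configuration $(t_{\rm row},t_{\rm col},t_{\rm red})$. Put $b=t_{\rm col}\ge2$.

A prefill-iteration $(e,c)$ processes the next $c$ prompt tokens, ending at position $e$, and has *size* $c$. A decode-iteration at position $i$ has size 1. A batch of total size $\tau$ takes time

$$a\Big\lceil\frac{\tau}{b}\Big\rceil+\nu\tau+\sum_{\text{decodes } i}g(i)+\sum_{\text{prefills }(e,c)}\Big\lceil\frac cb\Big\rceil\varphi(e),\tag{1}$$

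where

$$\varphi(e)=\kappa\big(t_{\rm row}\lceil e/t_{\rm row}\rceil+t_{\rm red}\lceil e/t_{\rm red}\rceil\big).$$

The four terms of (1) are the linear layers, the non-linearities, decode attention and prefill attention. In the notation of [4],

$$a=1/\mu_{\rm Lin},\qquad \nu=1/\mu_{\rm nLin},\qquad g=NT^{D,SA},\qquad \kappa=Nd/(s\mu\,t_{\rm row}t_{\rm red}).$$

Both $g$ and $\varphi$ are positive and nondecreasing. We call (1) the *fixed-tile model*.

## 3 LLM Inference System Model

There are $r$ identical nodes, and the system starts empty. Each node runs one batch at a time without interruption. A request takes part in at most one batch at a time, with one iteration.

### 3.1 Batch execution time

Let $u=a/b$. Let $\delta(x)=b\lceil x/b\rceil-x$ be the distance from $x$ up to a multiple of $b$.

**Assumption 1.** *Each iteration has a cost that depends only on its phase, position and size, and that is at least $u$ times its size. A batch of size $\tau$ lasts for the sum of its costs plus a padding time in $[0,u\delta(\tau)]$ determined by $\tau$.*

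In the fixed-tile model, a prefill-iteration costs $(u+\nu)c+\lceil c/b\rceil\varphi(e)$, a decode-iteration costs $u+\nu+g(i)$, and the padding time is exactly $u\delta(\tau)$.

Assumption 1 also covers any other attention cost that adds over iterations, an extension left open in [4, Remark 1]. It also lets each matrix product use its own best tiles: by [4, Assumption 1], the linear layers then take between $u\tau$ and $a\lceil\tau/b\rceil$.

### 3.2 Requests and policies

A request has $L^P$ prompt tokens and needs $L^D$ decode-iterations. Its last prefill-iteration produces a token, and so does each decode-iteration. Its TBTs are the gaps between consecutive tokens, counting the final `stop` token.

**Assumption 2.** *We have $1\le L^P,L^D\le\ell_{\max}$, and finitely many requests arrive in any bounded interval. Given all arrival times and prompt lengths, the output lengths are independent, with law $p(\cdot\mid\ell)$ for prompt length $\ell$.*

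Both assumptions hold throughout. *Poisson input* means Poisson arrivals of rate $\lambda$, independently marked with i.i.d. pairs $(L^P,L^D)$. In that case we consider only lengths of positive probability.

A *policy* consists of a planner and the node schedulers. It may randomize, know all future arrival times and prompt lengths, and migrate requests for free. It learns about an output length only by running that request's decode-iterations. As in the framework of [4], completed iterations are never discarded.

A request is *active* from the start of its first batch to the end of its last. Let $\Pi_m$ be the set of policies that keep at most $m$ active requests at each node. The memory assumption of [4] provides for $m=b$.

Let $Q(t)$ count pending requests and $U(t)$ those that have not started. A policy is *unstable* if $\liminf Q(t)/t>0$ almost surely.

### 3.3 The work of a request

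Let $P(\ell)$ be the least total cost of a chunking of a prompt of length $\ell$. Fix a minimizing chunking, called the *plan*. It can be found as a shortest path on $\{0,\dots,\ell\}$. Let $D(i)$ be the cost of a decode-iteration at position $i$. Define

$$W=P(L^P)+\sum_{i=1}^{L^D}D(L^P+i),\qquad w(\ell)=\mathbb E[W\mid L^P=\ell].$$

We call $W$ the *work* of the request. Under Poisson input, put $\bar T=\mathbb E W$.

Let $w_1<\dots<w_K$ be the distinct values of $w$. A request has *class* $k$ if $w(L^P)=w_k$. The subscripts $\min$ and $\max$ on $P,D,W$ denote extremes over the lengths and positions that can occur. Let $J$ be the largest number of chunks in a plan.

## 4 A Throughput and Delay Optimal Inference System

### 4.1 The resource planner

The planner keeps arriving requests in one queue. Whenever this queue is nonempty and a node holds fewer than $b$ requests, the planner *admits* the oldest request of the lowest class to the first such node. Admitted requests never migrate.

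Simultaneous events are handled in this order: batch completions, arrivals, admissions, batch starts. The state at time $t$ is the state after all events at $t$.

### 4.2 ZST: The zero-sum tiling scheduler

A node lists its prefill-phase requests $R_1,\dots,R_n$ in admission order. Let $c_j$ be the size of the next chunk in the plan of $R_j$. The decode-phase requests form a list $\mathcal D$. A node that is nonempty and not running a batch immediately applies Algorithm 1.

**Algorithm 1** Zero-Sum Tiling (ZST) Scheduler

1. **If** $n=0$ or $n+|\mathcal D|<b$, run the next iteration of every request at the node.
2. **Otherwise**, put $S_j=(c_1+\dots+c_j)\bmod b$ for $1\le j\le n$.
   - (a) **If** $\delta(S_j)\le|\mathcal D|$ for some $j$, take the least such $j$. Run the next chunks of $R_1,\dots,R_j$ together with decode-iterations of the first $\delta(S_j)$ requests of $\mathcal D$.
   - (b) **Else** take the lexicographically first pair $i<j$ with $S_i=S_j$. Run the next chunks of $R_{i+1},\dots,R_j$.
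3. When the batch ends, remove finished requests. Put every other request that produced a token at the tail of $\mathcal D$, in admission order.

Lemma 3 shows that the pair in Step 2(b) exists.

### 4.3 Optimality Characterization

**Theorem 1 (Upper Bound).** *Under Poisson input with $\lambda\bar T>r$, every policy is unstable, whatever its memory. In the fixed-tile model,*

$$P(\ell)=(u+\nu)\ell+\sum_{j=0}^{\lceil\ell/b\rceil-1}\varphi(\ell-jb).\tag{2}$$

*This cost is attained by running the remainder $\ell \bmod b$ first, if it is nonzero, and then chunks of size $b$.*

The proof is in Appendix A. For the main result, define

$$C=bW_{\max}+a,\qquad G_m=r\Big(b+\frac{C+mW_{\max}}{w_1}\Big).$$

**Theorem 2 (Optimality of ZST).** *ZST with the planner of Section 4.1 belongs to $\Pi_b$ and has the following properties.*

*(a) Throughput. Under Poisson input with $\lambda\bar T<r$, the process $Q(t)$ is positive-recurrent regenerative. This remains true with first-come-first-serve (FCFS) admission.*

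*(b) Delay. For every sequence of arrival times and prompt lengths, every finite $m$, every $\pi\in\Pi_m$ and every $t\ge0$,*

$$\mathbb E\,Q^{\rm ZST}(t)\ \le\ \mathbb E\,U^{\pi}(t)+G_m\ \le\ \mathbb E\,Q^{\pi}(t)+G_m .$$

*(c) Token latency. On every sample path, each request produces its first token within $(bJ+2)C$ of admission, and every TBT is at most*

$$(b-1)P_{\max}+(2b-1)D_{\max}+a .$$

*If all planned chunk sizes are multiples of $b$, every TBT is at most $(b-1)P_{\max}+bD_{\max}$.*

The proof, in Appendix B, compares the system with one server of speed $r$. While any request waits at the planner, every node is full and starts only batches without padding. The waiting work of classes $1,\dots,k$ therefore exceeds the corresponding pooled workload by at most a constant. No policy in $\Pi_m$ can be more than a constant below that workload. A weighted sum over $k$ turns work into numbers of requests.

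**Corollary 1.** *Consider Poisson input with $\lambda\bar T=r(1-\varepsilon)$, where $0<\varepsilon<1$.*

*(i) Let $\pi\in\Pi_m$ have a steady state obeying Little's law. The mean TTFT and mean response time of ZST each exceed those of $\pi$ by at most $G_m/\lambda$.*

*(ii) As $\varepsilon\to0$, the steady-state mean queue length satisfies*

$$\varepsilon\,\mathbb E Q^{\rm ZST}\to\frac{\mathbb E W^2}{2\bar T w_K}.$$

*No policy in $\Pi_m$, with $m$ fixed, has a smaller limit. For RAD with uniformly random routing, the corresponding lower limit is at least $rw_K/\bar T\ge r$ times as large.*

*(iii) Under ZST, the mean TTFT of requests outside class $K$ stays bounded as $\varepsilon\to0$.*

**Remark 1 (Comparison with RAD).** Under the alignment assumption of [4], $\bar T^R$ is the mean cost of a request under RAD's chunking, so $\bar T\le\bar T^R$. Applying Theorem 2(a) separately to each node behind a uniformly random planner gives the conclusion of [4, Theorem 2] for ZST. It holds for all $\lambda<r/\bar T$, with no alignment assumption and no cycle parameter.

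For aligned prompts, $\bar T=\bar T^R$ when $t_{\rm row}$ and $t_{\rm red}$ divide $b$. Equality fails for the shape $(256,128,32)$, which [4] also lists as optimal. RAD's chunk $(e,256)$ has attention cost $2\varphi(e)$. Its two halves cost

$$\varphi(e-128)+\varphi(e)=2\varphi(e)-128\kappa .$$

Thus $\bar T=\bar T^R-\kappa\,\mathbb E[L^P]/2$. For this shape RAD is not throughput optimal, and Theorem 1 above corrects the bound in [4, Theorem 1].

**Remark 2.** One could require a single tile configuration per batch but let it vary between batches. That variant falls outside Assumption 1. ZST can still run with the fastest configuration, and parts (a) and (c) then hold with the fixed-tile costs. We do not claim optimality for this variant.

## 5 Practical Insights from Theory

In this section we use the fixed-tile model, with the plan given in Theorem 1. Proofs are in Appendix C.

***Shortest prefill first.*** Suppose $p(\cdot\mid\ell)$ is stochastically nondecreasing in $\ell$, as it is when prompt and output lengths are independent. Since $P$ is increasing and $D$ is nondecreasing, $w$ is increasing. The planner then admits the shortest prompt first and needs no workload statistics. This ordering is evaluated experimentally in [4]. Theorem 2(b) proves it near-optimal when combined with ZST.

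***The memory requirement is minimal.***

**Theorem 3.** *Consider Poisson input. Let $1\le m<b$ and $\theta=\min\{\varphi(1)/b,\ u(b-m)/m\}$. Every policy in $\Pi_m$ is unstable if*

$$\lambda\big(\bar T+\theta\,\mathbb E[L^D-\delta(L^P)]\big)>r .$$

So $b$ is exactly the number of active requests per node needed for full capacity whenever $\mathbb EL^D>\mathbb E\delta(L^P)$. This includes all aligned workloads and all workloads with $\mathbb EL^D\ge b$.

***A stricter TBT bound costs throughput.*** A scheduler with extra memory might try to avoid long gaps by prefilling requests in advance. No finite reserve is enough.

**Theorem 4.** *Consider one node with Poisson input. Suppose every prompt length $\ell$ is a multiple of $b$ and satisfies $p(1\mid\ell)>0$ and $p(2\mid\ell)>0$. Let*

$$0<\Delta<\Delta^*:=(b-1)P_{\min}+bD_{\min}.$$

*For every finite $m$ there is an $\eta>0$, independent of $\lambda$, with the following property. Every policy in $\Pi_m$ whose TBTs are almost surely at most $\Delta$ is unstable if $\lambda(\bar T+\eta)>1$.*

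Take a single aligned prompt length, $L^D\in\{1,2\}$, and even tile dimensions. Then $P_{\min}=P_{\max}$, and [4, Eq. (5)] gives $D_{\min}=D_{\max}$. By Theorems 2 and 4, full capacity with finite memory is compatible with a hard TBT bound $\Delta$ **if and only if** $\Delta\ge\Delta^*$. This makes precise the conflict anticipated in [4, Section 5]. Our $\eta$ is very small, so the theorem locates the threshold without determining the size of the loss below it.

## 6 Conclusion

Zero-sum batching makes a cluster of tiled GPUs behave like one pooled server, up to a constant. It gives the exact capacity for unaligned prompts and a bounded delay gap, using no more memory than RAD.

The results concern the model of Section 3, which has no token budget, per-batch overhead or eviction. In the fixed-tile model, a ZST batch can contain on the order of $b^2$ tokens. Extending the delay guarantee to include these features remains open.

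## A Upper Bound Proof

Let $F(t)$ be the set of requests finished by time $t$.

### A.1 An instability criterion

**Lemma 1.** *Consider Poisson input and a function $f$ of $(L^P,L^D)$, with value $f_j$ on request $j$. Suppose $\lambda\mathbb Ef>r$ and $\sum_{j\in F(t)}f_j\le rt+o(t)$ almost surely. Then the policy is unstable.*

*Proof.* By the strong law, the sum of $f_j$ over all arrivals in $[0,t]$ is $\lambda t\,\mathbb Ef+o(t)$. Subtracting the finished requests gives $Q(t)\max f\ge(\lambda\mathbb Ef-r)t-o(t)$. ∎

### A.2 The cheapest chunking

For a chunking $c_1,c_2,\dots$ of a prompt of length $\ell$, define its number of *extra tiles* as

$$x=\sum_i\lceil c_i/b\rceil-\lceil\ell/b\rceil\ \ge0 .$$

By the definition of $\delta$,

$$\sum_i\delta(c_i)=\delta(\ell)+bx.\tag{3}$$

**Lemma 2.** *In the fixed-tile model, (2) holds, and a chunking with $x$ extra tiles costs at least $P(\ell)+\varphi(1)x$.*

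*Proof.* A chunk $(e,c)$ has $\lceil c/b\rceil$ tiles, each with attention cost $\varphi(e)$. Number all tiles $0,1,\dots$, starting from the last chunk. The chunks after the one containing tile $j$ have at most $j$ tiles, hence at most $jb$ tokens. So the chunk containing tile $j$ ends at a position at least $\ell-jb$.

It follows that tile $j$ costs at least $\varphi(\ell-jb)$ for $j<\lceil\ell/b\rceil$. Each of the other $x$ tiles costs at least $\varphi(1)$. The remaining cost is $(u+\nu)\ell$ for every chunking. The remainder-first chunking has $x=0$ and meets all these bounds with equality. ∎

### A.3 Proof of Theorem 1

The iterations of a finished request cost at least its work, and a batch lasts at least the sum of its costs. Hence $\sum_{j\in F(t)}W_j\le rt$. Lemma 1 with $f=W$ gives instability. Lemma 2 gives the remaining claims. ∎

## B Optimality of ZST Proof

### B.1 Structure of the batches

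**Lemma 3.** *Algorithm 1 always produces a nonempty batch, and:*

1. *A batch started at a node holding $b$ requests has size divisible by $b$.*
2. *A batch with positive padding time contains every request held at its start.*
3. *If $n\ge1$, a batch that has a decode-iteration or positive padding time contains a chunk of $R_1$.*
4. *The decode-phase requests in a batch form a prefix of $\mathcal D$.*

*Proof.* In Step 2 we have $|\mathcal D|=b-n$. So $\delta(S_j)\le|\mathcal D|$ holds exactly when $S_j=0$ or $S_j\ge n$. If this fails for every $j$, the $n$ numbers $S_j$ lie in $\{1,\dots,n-1\}$, and two of them coincide. Thus Step 2(b) is well defined.

Modulo $b$, the batch size is $S_j+\delta(S_j)\equiv0$ in Step 2(a) and $S_j-S_i=0$ in Step 2(b). A full node uses Step 1 only to run $b$ decode-iterations. This proves item 1 and shows that only Step 1 can cause padding. Items 2–4 now follow directly from the algorithm. ∎

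### B.2 Comparison with a pooled server

Let $A_k[s,t]$ be the total work of the requests of class at most $k$ that arrive in $[s,t]$. Define

$$V_k(t)=\sup_{0\le s\le t}\big(A_k[s,t]-r(t-s)\big).$$

This is the workload of one server of speed $r$ fed only by these classes.

Among requests of class at most $k$, let $Y_k^\pi(t)$ be the total work of those that have arrived but not started under $\pi$. Let $\widehat Y_k(t)$ be the total work of those waiting at the planner under ZST.

**Lemma 4.** *On every sample path, for all $k$, $t$ and $\pi\in\Pi_m$,*

$$Y_k^\pi(t)\ge V_k(t)-rmW_{\max},\qquad \widehat Y_k(t)\le V_k(t)+rC.$$

*For $k=K$, the second bound also holds with FCFS admission.*

*Proof.* Fix $s\le t$ and consider the requests counted in $A_k[s,t]$. Those finished by $t$ were processed entirely within $[s,t]$, so their work is at most $r(t-s)$. At most $rm$ of the others are active at $t$. Hence

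$$Y_k^\pi(t)\ge A_k[s,t]-r(t-s)-rmW_{\max}.$$

Taking the supremum over $s$ gives the first bound.

For the second, assume $\widehat Y_k(t)>0$. Let $s$ be the earliest time such that $\widehat Y_k>0$ throughout $[s,t]$. Let $M$ be the total work admitted in $(s,t]$.

By the priority rule, every request admitted in $(s,t]$ has class at most $k$. For $k=K$ this holds under any admission order. No request of these classes was waiting just before $s$. Therefore

$$\widehat Y_k(t)\le A_k[s,t]-M.\tag{4}$$

All nodes are full and busy throughout $[s,t]$. Consider the batches that run during $[s,t)$. Their total duration is at least $r(t-s)$. By Lemma 3, only those started before $s$ can be padded, so their total padding time is at most $ra$. Their iterations belong to the $rb$ requests held at time $s$ or to requests admitted in $(s,t]$. Every request follows its plan, so

$$r(t-s)\le ra+rbW_{\max}+M=rC+M .$$

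Substituting into (4) gives $\widehat Y_k(t)\le A_k[s,t]-r(t-s)+rC\le V_k(t)+rC$. ∎

Put $\beta_k=1/w_k-1/w_{k+1}$ for $k<K$, and $\beta_K=1/w_K$. These weights are positive, and $\sum_{k\ge i}\beta_k=1/w_i$.

**Lemma 5.** *Fix the arrival times and prompt lengths. Then*

$$\mathbb EU^\pi(t)=\sum_k\beta_k\,\mathbb EY_k^\pi(t).$$

*Likewise, the expected number of requests at ZST's planner is $\sum_k\beta_k\mathbb E\widehat Y_k(t)$.*

*Proof.* Consider a request $j$ of class $i$ that has arrived by $t$. Let $E_j$ be the event that it has not started by $t$. Changing $L^D_j$ changes no decision up to and including the start of $j$. So $E_j$ is determined by the other output lengths and the policy's randomness, and it is independent of $L^D_j$.

The contribution of $j$ to the right-hand side is therefore

$$\sum_{k\ge i}\beta_k\,w_i\,\mathbb P(E_j)=\mathbb P(E_j).$$

Summing over $j$ proves the first claim. The same argument applies to the event that $j$ has not been admitted. ∎

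### B.3 Proof of Theorem 2

Each node holds at most $b$ requests, so ZST belongs to $\Pi_b$.

*Part (a).* The scheduler is deterministic and keeps no state when the system is empty. Hence arrivals that find the system empty are regeneration points. Place the time origin at one of them. We must show that the next one occurs in finite expected time.

Whenever $V_K(t)=0$, Lemma 4 bounds the work of all pending requests by $rC+rbW_{\max}\le2rC$. A batch has cost at least $u$ and padding time at most $(b-1)u$, so it lasts at most $b$ times its cost. Some node is busy whenever a request is pending. In the absence of further arrivals, the system therefore empties within time $H=2rbC$.

The process $V_K$ is the workload of an M/G/1 queue with load $\lambda\bar T/r<1$. Its busy cycles are i.i.d. with finite mean. Each ends with an idle period that exceeds $H$ with probability $e^{-\lambda H}$. By Wald's identity, the first such idle period ends at a time of finite mean. The arrival that ends it finds the ZST system empty.

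*Part (b).* Put $N(t)=\sum_k\beta_k\mathbb EV_k(t)$. At most $rb$ requests are at the nodes under ZST. Lemmas 4 and 5 then give

$$\mathbb EU^\pi(t)\ge N(t)-\frac{rmW_{\max}}{w_1},\qquad \mathbb EQ^{\rm ZST}(t)\le N(t)+\frac{rC}{w_1}+rb.\tag{5}$$

Eliminating $N(t)$ proves the claim.

*Part (c), first token.* Consider the period from the admission of a request $R$ to its first token. Call a batch *special* if it has a decode-iteration or positive padding time.

By Lemma 3, each special batch started in this period contains a chunk of $R$ or of a request admitted earlier. There are at most $bJ$ such chunks. Counting a batch already in progress, the period meets at most $bJ+1$ special batches.

Only special batches cause departures, at most $b$ each. So at most $b(bJ+2)$ requests are at the node during the period. The node is never idle, so the period has length at most

$$b(bJ+2)W_{\max}+(bJ+1)a\le(bJ+2)C.$$

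*Part (c), TBT.* Suppose $R$ has just produced a token and is unfinished. Consider the batches up to and including the next one that contains $R$.

Before that batch, only requests ahead of $R$ in $\mathcal D$ can decode. Each does so at most once, because it then leaves or moves behind $R$. This accounts for at most $b-1$ decode-iterations. The batch containing $R$ has at most $b$ more.

A request that completes its prefill during the gap joins $\mathcal D$ behind $R$. Since $L^D\ge1$, it cannot leave before the gap ends. So all requests that receive prefill service during the gap remain at the node together with $R$. There are at most $b-1$ of them, and their prefill cost is at most $(b-1)P_{\max}$.

In particular, only finitely many batches precede the one containing $R$. By Lemma 3, none of them is padded. The last batch has padding time at most $a$. Adding these terms gives the general bound.

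Now suppose all planned chunk sizes are multiples of $b$. Then Step 2 always runs one chunk and no decode-iteration. Hence the only batch in the gap with decode-iterations is the last one. If it has $k$ of them, its size is congruent to $k$ modulo $b$. Its decode costs and padding time total at most

$$kD_{\max}+(b-k)u\le bD_{\max}.\qquad∎$$

### B.4 Proof of Corollary 1

The bounds (5) remain valid after averaging over Poisson input. The standard M/G/1 workload formula gives

$$\mathbb EV_k(t)\to v_k=\frac{\lambda\,\mathbb E[W^2\mathbf 1\{\text{class}\le k\}]}{2\big(r-\lambda\,\mathbb E[W\mathbf 1\{\text{class}\le k\}]\big)}\qquad(t\to\infty).$$

In particular, $v_K=(1-\varepsilon)\mathbb EW^2/(2\varepsilon\bar T)$. For $k<K$, $v_k$ stays bounded as $\varepsilon\to0$. By regeneration, steady-state means under ZST equal long-run time averages, and Little's law applies.

*(i)* Average Theorem 2(b) over time and apply Little's law. The mean response time of ZST is then at most the mean time until a request starts under $\pi$, plus $G_m/\lambda$. Under any policy, TTFT lies between the time until start and the response time.

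*(ii)* Apply (5) with $\pi$ equal to ZST. This gives $\mathbb EQ^{\rm ZST}=v_K/w_K+O(1)$. The first inequality of (5) gives the matching lower bound for every policy in $\Pi_m$.

Under RAD with random routing, each node has Poisson input of rate $\lambda/r$ and at most $b$ active requests. Apply Lemma 4 to that node alone. Its comparison queue has speed 1 and limiting mean workload $v_K$. So its expected unstarted work has lower limit at least $v_K-bW_{\max}$.

RAD starts requests in FCFS order without inspecting their lengths. The argument of Lemma 5, applied to both lengths, shows that the expected unstarted work is $\bar T$ times the expected number of unstarted requests. Summing over the nodes,

$$\liminf_{t\to\infty}\mathbb EQ^{\rm RAD}(t)\ge r(v_K-bW_{\max})/\bar T .$$

*(iii)* Assume $K\ge2$. By Lemma 4 and the independence shown in Lemma 5, the mean number of these requests at the planner is at most $(v_{K-1}+rC)/w_1$. Little's law bounds their mean time until admission. Theorem 2(c) bounds the rest of their TTFT. ∎

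## C Proofs of the Memory and TBT Limits

Let $X(t)$ be the total number of extra tiles of the requests in $F(t)$. Let $Z(t)$ be the sum of $\delta(\tau)$ over the batches completed by $t$. In the fixed-tile model, Lemma 2 gives

$$\sum_{j\in F(t)}W_j+\varphi(1)X(t)+uZ(t)\le rt.\tag{6}$$

### C.1 Proof of Theorem 3

Consider a batch of size $\tau$ with $k\le m$ decode-iterations. Let $d$ be the sum of $\delta(c)$ over its chunks, so that $\tau\equiv k-d\pmod b$. We claim

$$k\le d+\frac{m}{b-m}\,\delta(\tau).$$

This is immediate if $k\le d$. Otherwise $0<k-d\le m<b$, so $\delta(\tau)=b-(k-d)\ge b-m$, and the claim follows.

Sum over the batches completed by $t$ and use (3). The at most $rm$ active requests contribute a bounded amount. Hence

$$\sum_{j\in F(t)}\big(L_j^D-\delta(L_j^P)\big)\le bX(t)+\frac m{b-m}Z(t)+O(1).$$

After multiplication by $\theta$, the right-hand side is at most $\varphi(1)X(t)+uZ(t)+O(1)$. By (6), Lemma 1 applies to $f=W+\theta(L^D-\delta(L^P))$. ∎

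### C.2 A pattern that forces waste

Assume the hypotheses of Theorem 4, and fix a policy in $\Pi_m$ with TBTs at most $\Delta$. Call a batch *irregular* if its number of decode-iterations is not a multiple of $b$.

Number the requests in the order of their first decode-iterations, breaking ties by arrival order. Let $O_j$ be the output length of request $j$, and let $B_j$ be the batch containing its first decode-iteration. Put $\Sigma_j=O_1+\dots+O_j$.

Choose an integer $n$ such that

$$(b-1)n>m,\qquad n(\Delta^*-\Delta)>2m(\ell_{\max}\Delta+W_{\max}).\tag{7}$$

Let $\mathbf v$ be the word consisting of one 2 followed by $b-2$ ones. It has length $b-1$ and sum $b$. Let $\omega=(1\,\mathbf v^n)^b$, where powers denote repetition, and let $\Lambda$ be the length of $\omega$.

**Lemma 6.** *If $(O_{h+1},\dots,O_{h+\Lambda})=\omega$, then some batch executed from $B_{h+1}$ through $B_{h+\Lambda}$ is irregular.*

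*Proof.* Suppose not. Then the cumulative number of completed decode-iterations has the same residue $\zeta$ modulo $b$ at the end of each of these batches.

Each factor $1\,\mathbf v^n$ has sum congruent to 1. So the values of $\Sigma_j$ at the leading ones of the $b$ factors cover all residues. Choose such an index $j_0$ with $\Sigma_{j_0}\equiv\zeta-1$, and put $j_1=j_0+(b-1)n$. No partial sum of $\mathbf v^n$ is congruent to 1. Therefore

$$\Sigma_j\not\equiv\zeta\pmod b\qquad\text{for } j_0\le j\le j_1.\tag{8}$$

Let $t_0$ and $t_1$ be the end times of $B_{j_0}$ and $B_{j_1}$. By (7), $t_0<t_1$. We bound $t_1-t_0$ in two ways.

*Upper bound.* At any batch end in $[t_0,t_1)$, the requests that have completed a decode-iteration are $1,\dots,j$ for some $j_0\le j<j_1$. By (8), the number of completed decode-iterations differs from $\Sigma_j$. So one of these requests is unfinished. The TBT bound then forces another batch with decode-iterations to end within time $\Delta$.

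In $(t_0,t_1]$, requests $j_0+1,\dots,j_1$ perform at most $bn$ decode-iterations. Any other request that decodes in this interval is active during $B_{j_0}$ or $B_{j_1}$, and there are at most $2m$ of these. Every batch with decode-iterations has at least $b$ of them. Hence

$$t_1-t_0\le\Delta\,(n+2m\ell_{\max}).$$

*Lower bound.* Requests $j_0+1,\dots,j_1$ need $(b-1)n$ prefills and $bn$ decode-iterations, so their work is at least $n\Delta^*$. Apart from those active during $B_{j_0}$ or $B_{j_1}$, they are processed entirely within $[t_0,t_1]$. Hence

$$t_1-t_0\ge n\Delta^*-2mW_{\max}.$$

The two bounds contradict (7). ∎

### C.3 Proof of Theorem 4

Let $q=\min_\ell\min\{p(1\mid\ell),p(2\mid\ell)\}$, so $0<q\le1/2$. The identity of request $j$ is determined by the arrivals, the prompt lengths, the policy's randomness and $O_1,\dots,O_{j-1}$. Given these, $O_j$ takes each of the values 1 and 2 with probability at least $q$. If only finitely many requests ever decode, extend $(O_j)$ by independent fair draws from $\{1,2\}$.

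Split $(O_j)$ into consecutive blocks of length $\Lambda$. Given the earlier blocks, each block equals $\omega$ with probability at least $q^\Lambda$. By the strong law for bounded martingale differences, the lower frequency of such blocks is almost surely at least $q^\Lambda$.

A batch contains at most $m<\Lambda$ first decode-iterations. It therefore lies in the range of Lemma 6 for at most two blocks. Let $I(t)$ count the irregular batches completed by $t$. At least $|F(t)|$ requests have decoded by then, and $|F(t)|=O(t)$. So, almost surely,

$$I(t)\ge\frac{q^\Lambda}{2\Lambda}|F(t)|-o(t).$$

An irregular batch either has $\delta(\tau)\ge1$ or contains a chunk whose size is not a multiple of $b$. In the second case, the chunk's request is either still active or, by (3), has finished with at least one extra tile. A request has at most $\ell_{\max}$ chunks, so

$$I(t)\le Z(t)+\ell_{\max}\big(X(t)+m\big).$$

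Set

$$\eta=\frac{q^\Lambda}{2\Lambda}\min\Big\{u,\frac{\varphi(1)}{\ell_{\max}}\Big\}.$$

The two bounds on $I(t)$ give $\varphi(1)X(t)+uZ(t)\ge\eta|F(t)|-o(t)$. By (6),

$$\sum_{j\in F(t)}(W_j+\eta)\le t+o(t).$$

Lemma 1 with $f=W+\eta$ completes the proof. ∎
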